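# On the Cost of Pure Central Privacy in Density Estimation over General Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider density estimation in $L^2$ loss under central differential privacy, with a budget that may depend on the sample size. With $N$ Fourier coefficients, the projection estimator of Lalanne, Garivier and Gribonval (2023) pays $N^2/(n^2\rho)$ for $\rho$-concentrated privacy, but $N^3/(n\epsilon)^2$ for pure $\epsilon$-privacy. Later work removed this loss on isotropic smoothness classes by using localized wavelets. We remove it for every orthonormal system: a nonlinear $\epsilon$-private estimator satisfies an oracle inequality whose privacy term is, up to an absolute constant, at most that of the best Gaussian perturbation of the coefficients. With a matching lower-bound, this determines the minimax risk on general ellipsoids, under two mild conditions and with dimension-free constants. The risk has the same order under pure, concentrated and approximate privacy. For bounded systems, it is attained without knowing the ellipsoid. Examples include anisotropic, mixed and infinite-dimensional Sobolev classes. On the last of these, every linear estimator with additive noise is polynomially suboptimal.

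## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about any one person. Its original, *pure* form is often replaced by a relaxation that allows Gaussian noise. Whether the relaxation improves accuracy depends on the task.

We study this question for density estimation. We observe independent $X_1,\dots,X_n$ with density $f$ with respect to a known measure $\mu$, and we seek a private $\hat f$ with small risk $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. The regularity of $f$ is expressed in an orthonormal system. Does the cost of pure privacy depend on that system? Can it exceed the cost of concentrated privacy? Is adding noise enough?

### 1.1 Related work

Wasserman and Zhou (2010) analyzed private histograms and projection estimators at a fixed budget. Barber and Duchi (2014) let the budget vary, for Lipschitz densities. Our starting point is Lalanne, Garivier and Gribonval (2023). On periodic Sobolev densities of smoothness $\beta$ over $[0,1]$, they prove the lower-bound

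$$n^{-\frac{2\beta}{2\beta+1}}+(n\alpha)^{-\frac{2\beta}{\beta+1}},\tag{1}$$

where $\alpha=\epsilon$ for pure privacy and $\alpha=\sqrt\rho$ for concentrated privacy. Their estimator attains it in the second case. In the first, its privacy exponent has $\beta+3/2$ in place of $\beta+1$. Lalanne and Gadat (2024) extend the concentrated case to isotropic classes on $[0,1]^d$, and adapt to $\beta$ up to logarithms.

The rate (1) is now known to be attainable under pure privacy, by adding Laplace noise to wavelet coefficients. See Cai, Chakraborty and Vuursteen (2025), who build on their 2024 work on regression. Lalanne et al. (2026) use the same device in dimension $d$. It works because each observation meets a bounded number of wavelets at each scale, a property that general orthonormal systems lack. Cai et al. (2025) also give an adaptive estimator, with a logarithmic loss.

General tools for pure privacy address other problems. Private hypothesis selection (Bun et al., 2019) concerns total variation loss. Query release must be accurate on every dataset, and $N$ bounded queries can then require squared error $N^3/(n\epsilon)^2$ (Hardt and Talwar, 2010). The many-query bounds of Nikolov (2023) and Fitzsimons (2026) have squared error proportional to $(n\epsilon)^{-1}$.

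### 1.2 Contributions

Our main result, Theorem 1, is an oracle inequality under pure privacy for an arbitrary finite-dimensional space. From it we derive Theorem 3, a two-sided minimax bound for general ellipsoids, of which (1) is a special case. We also prove that adaptation is free and that additive noise can be insufficient. Table 1 lists the results.

| Setting | Bound under pure privacy | Statement |
|---|---|---|
| Any finite-dimensional space | privacy term $O\big(\lVert\sum_j\phi_j^2\rVert^2/(n\epsilon)^2\big)$ | Theorem 1 |
| Ellipsoid with semi-axes $(b_N)$, under (4) | risk $\asymp\sup_N\min\{b_N^2,\ N/n+N^2/(n\epsilon)^2\}$ | Theorems 2 and 3 |
| Bounded system, unknown semi-axes | same rate | Theorem 4 |
| Additive class in infinitely many variables | privacy term $\asymp(n\epsilon)^{-2s/(s+1)}$ | Corollary 1 |
| Same class, linear estimator plus any noise | risk $\Omega\big((n\epsilon)^{-2s/(s+5/4)}\big)$ | Theorem 5 |

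*Table 1: Overview of the bounds.*

The estimator combines several known ideas:

- correction of an estimate by privately selected test functions (Hardt et al., 2012);
- excess-mass scores for level sets (Polonik, 1995);
- the exponential mechanism with a Gaussian base measure (Awan et al., 2019);
- PAC-Bayesian comparison with a shifted Gaussian (Catoni and Giulini, 2017);
- control of the sampling error by privacy itself (Dwork et al., 2015).

The new ingredient is a multiscale design that gives each height of the residual its own prior and its own share of the budget.

Section 2 fixes the definitions. Section 3 constructs the estimator, Section 4 applies it to ellipsoids, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Central Differential Privacy

Two datasets in $\mathcal X^n$ are *neighbors* if they differ in at most one entry. A mechanism $\mathfrak M$ is $(\epsilon,\delta)$-DP if

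$$\mathbb P(\mathfrak M(\mathbf X)\in E)\le e^\epsilon\,\mathbb P(\mathfrak M(\mathbf Y)\in E)+\delta$$

for all neighbors $\mathbf X,\mathbf Y$ and all measurable $E$. Pure privacy, or $\epsilon$-DP, is the case $\delta=0$. The mechanism is $\rho$-zCDP if the Rényi divergence of each order $\lambda>1$ between these two laws is at most $\lambda\rho$. An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP (Bun and Steinke, 2016). All three notions are preserved by post-processing, and pure budgets add under adaptive composition.

We use the exponential mechanism (McSherry and Talwar, 2007). If a score $S(u)$ changes by at most $\Delta$ between two datasets, and $\gamma$ is a fixed probability measure, then the two laws proportional to $e^{S(u)/T}\gamma(du)$ have likelihood ratio at most $e^{2\Delta/T}$.

We write $P_nh=\frac1n\sum_ih(X_i)$. The variables $G_j$ are independent standard Gaussians. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

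## 3 Level-Set Estimators and General Linear Spaces

Let $\mu$ be $\sigma$-finite. Let $V\ne\{0\}$ be a finite-dimensional subspace of $L^2(\mu)\cap L^4(\mu)$, with orthogonal projector $\Pi$. We fix pointwise versions of one basis, so that elements of $V$ are defined everywhere. The function

$$\kappa=\sum_je_j^2$$

is the same for every orthonormal basis $(e_j)$ of $V$. We choose a basis that diagonalizes the quadratic form $u\mapsto\int\kappa u^2d\mu$, and set $m_j=\int\kappa e_j^2\,d\mu>0$. Thus $\sum_jm_j=\|\kappa\|^2$.

Given a current estimate $g\in V$, one *step* with budget $\eta$ tries to locate, for each dyadic height $t$, the set where $|\Pi f-g|>t$. It then corrects $g$ on these sets.

Put $\Gamma=2^{18}$ and $p_k=\frac1{3(1+|k|)^2}$, so that $\sum_{k\in\mathbb Z}p_k\le1$. For $l\in\mathbb Z$, let

$$R_l=\{x:2^{l-1}<\kappa(x)\le2^l\},\qquad J_l=\{j:\Gamma m_j\ge2^l\}.$$

When $\kappa$ is constant, only one value of $l$ matters. For $a=(l,k)\in\mathbb Z^2$, define a height, a temperature and a variance by

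$$t_a=\frac{2^{l+k}}{n\eta},\qquad T_a=\frac{8t_a}{n\eta p_k},\qquad\tau_a=\frac{\Gamma t_a}{n\eta p_k^2}.$$

Let $\gamma_a$ be the law on $V$ of

$$\xi_a=\sqrt{\tau_a}\sum_{j\in J_l}(2^{-l}m_j)^{1/6}G_je_j .$$

To each $u\in V$ we attach a test function and a score:

$$h_a[u]=t_a\operatorname{sign}(u)\,\mathbf 1_{\{|u|>t_a\}}\mathbf 1_{R_l},\qquad S_a(u)=P_nh_a[u]-\langle g,h_a[u]\rangle-\tfrac14\|h_a[u]\|^2 .$$

The score is at most $t_a+\|g\|^2$. We can therefore draw $U_a$, independently over $a$, from the law proportional to $e^{S_a(u)/T_a}\gamma_a(du)$. The step returns

$$g^+=g+\tfrac1{16}\Pi H,\qquad H=\sum_ah_a[U_a].\tag{2}$$

At any point, the nonzero terms of this sum have absolute values that are distinct powers of two times $1/(n\eta)$. Hence, for any family $(u_a)$ and any set of indices,

$$\Big(\sum_a|h_a[u_a]|\Big)^2\le4\sum_ah_a[u_a]^2.\tag{3}$$

In particular, $H\in L^2(\mu)$ when $\sum_a\|h_a[U_a]\|^2<\infty$. If this series diverges, we set $H=0$.

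### 3.1 General utility of a step

**Lemma 1 (Contraction).** *Let $f\in L^2(\mu)$ be a density, and let $g\in V$ be random with $\mathbb E\|g\|^2<\infty$. Suppose that $(g,(U_a)_a)$ is jointly $\epsilon_0$-DP, with $\epsilon_0\le1$. Then*

$$\mathbb E\|\Pi f-g^+\|^2\le(1-2^{-11})\,\mathbb E\|\Pi f-g\|^2+6\|f-\Pi f\|^2+24\epsilon_0^2\|f\|^2+C\frac{\|\kappa\|^2}{(n\eta)^2}.$$

*Proof idea.* We compare $U_a$ with a Gaussian perturbation of the residual. A high level has a large sensitivity. It also tolerates a large perturbation, because thresholding erases most of it, and this makes the comparison cheap in relative entropy. The resulting errors are summable over the levels. By (3), the corrections at different levels interfere little, so their gains add up. Appendix B contains the full proof.

### 3.2 Privacy and budget tuning

**Theorem 1 (Oracle inequality under pure privacy).** *For every such space $V$, every $n\ge1$ and every $\epsilon>0$, there is an $\epsilon$-DP estimator $\hat f$ such that, for every density $f\in L^2(\mu)$,*

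$$\mathbb E\|\hat f-f\|^2\le C\left(\|f-\Pi f\|^2+(1+\|f\|^2)\frac{\|\kappa\|}{n}+\frac{\|\kappa\|^2}{(n\epsilon)^2}\right).$$

*Proof.* We first check that a step is $\eta$-DP for fixed $g$. Replacing one observation changes $S_{(l,k)}$ for at most two values of $l$, and by at most $2t_{(l,k)}/n$. Each affected draw has likelihood ratio at most $e^{\eta p_k/2}$. Any finite set of draws therefore has ratio at most $e^\eta$. The privacy inequality extends to the whole family by the monotone class theorem.

If $\|\kappa\|>n$, the estimator $\hat f=0$ suffices. Otherwise, let $\epsilon_0=\min\{\epsilon,\sqrt{\|\kappa\|/n}\}\le1$ and $\zeta=1-2^{-11}$. Choose $I\ge1$ with $\zeta^I\le\epsilon_0^2$. Start from $g_0=0$, run $I$ steps with budgets $\eta_i=p_{I-i}\epsilon_0$, and return $\hat f=g_I$. The whole transcript is $\epsilon_0$-DP, so Lemma 1 applies at every step. By induction,

$$\mathbb E\|\Pi f-g_I\|^2\le\epsilon_0^2\|f\|^2+C\|f-\Pi f\|^2+C\epsilon_0^2\|f\|^2+C\frac{\|\kappa\|^2}{(n\epsilon_0)^2}\sum_{i\ge0}\frac{\zeta^i}{p_i^2}.$$

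The series converges. Moreover, $\epsilon_0^2\le\|\kappa\|/n$ and $\epsilon_0^{-2}\le\epsilon^{-2}+n/\|\kappa\|$. Pythagoras' theorem concludes. ∎

**Comparison with Gaussian noise.** Suppose that $\mu$ is a probability measure and that $1,\phi_1,\dots,\phi_N$ is an orthonormal basis of $V$. Write $\phi=(\phi_1,\dots,\phi_N)^\top$. For $P_n\phi+\mathcal N(0,\Sigma)$ to be $\rho$-zCDP, $\Sigma$ must be invertible and

$$(\phi(x)-\phi(x'))^\top\Sigma^{-1}(\phi(x)-\phi(x'))\le2\rho n^2\quad\text{for all }x,x'.$$

Averaging over $x'$ gives $\phi^\top\Sigma^{-1}\phi\le2\rho n^2$. By Cauchy–Schwarz, $|\phi|^4\le2\rho n^2\,\phi^\top\Sigma\phi$. We integrate and use $\|\kappa\|\le2\||\phi|^2\|$ to obtain

$$\operatorname{tr}\Sigma\ge\frac{\|\kappa\|^2}{8\rho n^2}.$$

So, up to an absolute constant, no Gaussian perturbation of the coefficients with $\rho=\epsilon^2$ has a smaller privacy term than Theorem 1.

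## 4 Ellipsoids of Densities

From now on, $\mu$ is a probability measure and $\phi_0=1,\phi_1,\phi_2,\dots$ is an orthonormal system. Each $\phi_j$ is bounded, though not necessarily uniformly in $j$. Given $b_1\ge b_2\ge\dots>0$, define

$$\Theta(b)=\Big\{f=1+\sum_{j\ge1}\theta_j\phi_j:\ f\ge0,\ \sum_{j\ge1}\theta_j^2/b_j^2\le1\Big\}.$$

Let $\mathcal R=\inf_{\hat f}\sup_{f\in\Theta(b)}\mathbb E\|\hat f-f\|^2$, where the infimum is taken under any one of the following constraints:

- $\epsilon$-DP, in which case we set $\alpha=\epsilon$;
- $(\epsilon,\delta)$-DP with $\delta\le1/n$, in which case we also set $\alpha=\epsilon$;
- $\rho$-zCDP, in which case we set $\alpha=\sqrt\rho$.

Let $\Pi_N$ be the projector on $V_N=\operatorname{span}(\phi_0,\dots,\phi_N)$, and put

$$\kappa_N=\sum_{j=1}^N\phi_j^2,\qquad\omega_N=\frac1{\sqrt N}\,\mathbb E\Big\|\sum_{j=1}^NG_j\phi_j\Big\|_\infty,\qquad\nu_N=\frac Nn+\frac{N^2}{(n\alpha)^2}.$$

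Note that $\|\kappa_N\|\ge N$ and $\sqrt{2/\pi}\le\omega_N\le\|\kappa_N\|_\infty^{1/2}$.

### 4.1 Lower-bounds and minimax optimality

**Theorem 2 (Integrated lower-bound).** *For every such system, all $n,N\ge1$ and all $\alpha>0$,*

$$\mathcal R\ge c\min\{b_N^2,\ \omega_N^{-2},\ \nu_N\}.$$

*Proof idea.* Perturbations with disjoint supports are not available in a general system. We use instead the van Trees argument (Gill and Levit, 1995), in the form of the score attack (Cai, Wang and Zhang, 2023; see also Cai et al., 2024). The prior is a Gaussian on the first $N$ coefficients, cut off to keep the densities positive. The cutoff produces the term $\omega_N^{-2}$. Appendix C contains the full proof.

We now assume that, for all $N\ge1$,

$$\|\kappa_N\|\le AN\qquad\text{and}\qquad b_N\omega_N\le B.\tag{4}$$

The first condition holds if the system is bounded in $L^4(\mu)$. The second holds if $\|\sum_j\theta_j\phi_j\|_\infty\le B$ whenever $\sum_j\theta_j^2/b_j^2\le1$. It also holds for the unbounded Sobolev classes of Corollary 1.

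**Theorem 3 (Minimax risk on ellipsoids).** *Assume (4), and let $r=\sup_{N\ge1}\min\{b_N^2,\nu_N\}$. For all $n\ge1$, all $\alpha>0$ and each of the three privacy constraints,*

$$\frac{c}{1+B^2}\,r\ \le\ \mathcal R\ \le\ CA^2(1+B^2)\,r.$$

*Proof.* The lower-bound follows from Theorem 2, since $\omega_N^{-2}\ge b_N^2/B^2$.

An $\alpha$-DP estimator satisfies each of the three constraints. If $\nu_1>b_1^2$, the estimator $\hat f=1$ has risk at most $b_1^2=r$. Otherwise, let $N$ be the largest integer with $\nu_N\le b_N^2$. Then $\nu_N\le r$ and $b_{N+1}^2\le r$. We apply Theorem 1 to $V_N$, using

$$\|1+\kappa_N\|\le2AN,\qquad\|f-\Pi_Nf\|\le b_{N+1},\qquad\|f\|^2\le1+b_1^2\le1+2B^2.\qquad∎$$

**On the constants.** They involve neither the dimension nor the smoothness. For the real Fourier basis of a torus of any dimension, every ellipsoid with $\sum_jb_j^2\le1$ satisfies (4) with $A=B=2$. These are the kernel balls of translation-invariant kernels bounded by one. The class of Lalanne et al. (2023) has $b_j=L(2\pi\lceil j/2\rceil)^{-\beta}$, and the same $A$ and $B$ serve for all $\beta\ge1/2$ and $L\le(2\pi)^\beta$.

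**Corollary 1 (Sobolev classes).** *Write $c_k(\cdot)$ for Fourier coefficients, fix $L>0$, and consider the following classes of densities.*

1. *Anisotropic, on $[0,1]^d$: $\sum_{k\ne0}\big(\sum_i|k_i|^{2\beta_i}\big)|c_k(f)|^2\le L^2$, with $\beta_i>0$. Set $1/s=\sum_i1/\beta_i$.*
2. *Mixed, on $[0,1]^d$: $\sum_{k\ne0}\prod_i\max(1,|k_i|)^{2s}\,|c_k(f)|^2\le L^2$, with $s>0$.*
3. *Additive, on $[0,1]^{\mathbb N}$: $f(x)=1+\sum_{i\ge1}f_i(x_i)$, where the $f_i$ are centered and $\sum_{i,k}i^{2s}|k|^{2\beta}|c_k(f_i)|^2\le L^2$, with $1/2\le s<\beta$.*

*Let $\ell(x)=(\log x)^{d-1}$ in case 2, and $\ell=1$ otherwise. If $\min(n,n\alpha)\ge2$, then, with constants depending only on the class,*

$$\mathcal R\asymp\Big(\frac{\ell(n)}n\Big)^{\frac{2s}{2s+1}}+\Big(\frac{\ell(n\alpha)}{n\alpha}\Big)^{\frac{2s}{s+1}}.$$

The proof is in Appendix D.

**Low and high privacy regimes.** Let $N_0$ be the non-private cutoff, that is, the largest $N$ with $N/n\le b_N^2$. If $\alpha\ge\sqrt{N_0/n}$, the order of the risk is the non-private one. Below this threshold, it is found by balancing $b_N$ with $N/(n\alpha)$. In both regimes, relaxing pure privacy gains at most a constant factor.

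### 4.2 Adaptation to the ellipsoid

**Theorem 4 (Adaptive oracle inequality).** *Assume that $\|\kappa_N\|_\infty\le AN$ for all $N$. For every $n\ge2$ and $\epsilon>0$, there is an $\epsilon$-DP estimator such that, for every density $f\in L^2(\mu)$,*

$$\mathbb E\|\hat f-f\|^2\le CA\|f\|^4\inf_{N\ge1}\Big(\|f-\Pi_Nf\|^2+\frac Nn+\frac{N^2}{(n\epsilon)^2}\Big).$$

*Proof idea.* Like Lalanne and Gadat (2024), we use Lepski's method. We release only the selected dimension, and normalize each comparison by its sensitivity, as in Raskhodnikova and Smith (2016). A comparison at dimension $N$ has sensitivity of order $\sqrt N/n$ and needs accuracy only $N/(n\epsilon)$. The spare factor $\sqrt N$ pays for the selection. Appendix E contains the full proof.

This single estimator attains the rate of Theorem 3 on every ellipsoid of the given system that satisfies (4), apart from the trivial case $b_1^2<\nu_1$.

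Cai et al. (2025, Corollary 2.1) state that a logarithmic loss is necessary for the integrated risk, even with a single curator. Theorem 4, applied to the Haar system and to smoothness levels in $(1/2,1)$, is incompatible with that statement. It has no bearing on pointwise risk or on protocols with many servers.

### 4.3 Suboptimality of additive noise

Call an estimator *linear with additive noise* if it has the form

$$\hat f=\frac1n\sum_{i=1}^n\Psi(X_i)+Z,\tag{5}$$

where $\Psi:\mathcal X\to L^2(\mu)$ is fixed and $Z$ is independent of the data. This covers noisy histograms and noisy kernel, projection and linear wavelet estimators, with any law for the noise.

**Theorem 5 (Lower-bound for additive noise).** *Let $1/n\le\epsilon\le1$. On the additive class of Corollary 1, every $\epsilon$-DP estimator of the form (5) has maximal risk at least $c_{L,s}\,(n\epsilon)^{-2s/(s+5/4)}$, where $c_{L,s}>0$ depends only on $L$ and $s$.*

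*Proof idea.* A small bias forces the range of $\Psi$ to have a large mean width. A small private noise forces it to have a small metric entropy, by a packing argument in the style of Hardt and Talwar (2010). Dudley's inequality compares the two. Appendix F contains the full proof.

For $\epsilon=n^{-a}$ with $s/(2s+1)\le a<1$, the minimax risk on this class is of order $(n\epsilon)^{-2s/(s+1)}$. Every estimator of the form (5) then loses a power of $n$. A change of basis or of noise distribution therefore cannot give Theorem 3.

## 5 Conclusion

Pure privacy achieves the privacy term of the Gaussian mechanism in any finite-dimensional space, at the price of a constant factor on the approximation error. As a result, pure, concentrated and approximate privacy have the same minimax cost on ellipsoids satisfying (4). The result is information-theoretic. Our absolute constants are large, and we do not claim that the estimator can be computed in polynomial time.

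## Appendix A. Useful results from the literature

**Fact 1 (Gibbs variational principle).** Let $S$ be bounded above, and let $U$ have law proportional to $e^{S/T}d\gamma$. For every probability measure $Q$,
$$\mathbb ES(U)\ge\int S\,dQ-T\,\mathrm{KL}(Q\|\gamma).$$

**Fact 2 (Privacy implies generalization; see Dwork et al., 2015).** Let $h$ be a uniformly bounded function output by an $\epsilon_0$-DP mechanism, with $\epsilon_0\le1$. Then
$$\big|\mathbb E(P_nh-\langle f,h\rangle)\big|\le2\epsilon_0\,\mathbb E\langle f,|h|\rangle.$$

Indeed, let $h'$ be the output when $X_i$ is replaced by an independent copy. Then $h'$ has the law of $h$ and is independent of $X_i$. The law of $h(X_i)$ has a density in $[e^{-\epsilon_0},e^{\epsilon_0}]$ with respect to that of $h'(X_i)$, and $e^{\epsilon_0}-1\le2\epsilon_0$.

**Fact 3 (Bousquet, 2002).** Let $Z=\sup_hP_mh$, over a countable symmetric class of centered functions bounded by $b$ and of variance at most $\sigma^2$. With probability at least $1-e^{-x}$,
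$$Z\le2\mathbb EZ+\sigma\sqrt{2x/m}+4bx/(3m).$$

**Fact 4 (Dudley's inequality; Vershynin, 2018, Section 8.1).** Let $Y\in\mathbb R^N$ have independent centered coordinates bounded by $\sqrt2$. Let $\mathcal T\subset\mathbb R^N$ have diameter at most $D$, and let $\mathcal P(x)$ be the largest number of points of $\mathcal T$ at mutual distances greater than $x$. Then
$$\mathbb E\sup_{y\in\mathcal T}\langle y,Y\rangle\le C\int_0^D\sqrt{\log\mathcal P(x)}\,dx.$$

## Appendix B. Proof of Lemma 1

Write $v=\Pi f-g=\sum_jv_je_j$ and $w=f-\Pi f$, so that $f-g=v+w$. Let $\mathcal V=\mathbb E\|v\|^2$. Throughout, $a=(l,k)$, and the $\xi_a$ are independent of the data and of the mechanism.

**Localization of the residual.** Let $v^l=\sum_{j\in J_l}v_je_j$ and $\tilde v=\sum_lv^l\mathbf 1_{R_l}$. The function $v$ vanishes where $\kappa=0$, and $1\le2^{1-l}\kappa$ on $R_l$. Since the basis diagonalizes $u\mapsto\int\kappa u^2$,

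$$\|v-\tilde v\|^2\le\sum_l2^{1-l}\int\kappa\,(v-v^l)^2d\mu=\sum_jm_jv_j^2\sum_{l:\,2^l>\Gamma m_j}2^{1-l}\le\frac4\Gamma\|v\|^2=2^{-16}\|v\|^2.\tag{6}$$

**Large values of the perturbation.** Define

$$z_a=\xi_a^2\,\mathbf 1_{\{|\xi_a|>t_a/2\}}\mathbf 1_{R_l},\qquad\mathcal Z=\sum_a\mathbb E\int z_a\,d\mu,\qquad W=\sum_jm_je_j^2.$$

Note that $\int W\,d\mu=\|\kappa\|^2$. At each point, $\xi_a$ is a centered Gaussian of variance $\tau_as_l$, where $s_l=\sum_{j\in J_l}(2^{-l}m_j)^{1/3}e_j^2$. We have

$$s_l\le\Gamma^{2/3}2^{-l}W,\qquad\text{and}\qquad s_l^3\le\kappa^2\,2^{-l}W\le2^lW\ \text{ on }R_l.$$

The first bound holds because $2^{-l}m_j\ge1/\Gamma$ for $j\in J_l$. The second is Hölder's inequality.

We use $z_a\le\xi_a^2$ for $k\le0$, and $z_a\le16\,\xi_a^6/t_a^4$ for $k>0$. On $R_l$, this gives respectively

$$\mathbb Ez_a\le\tau_as_l\le C\frac{2^k}{p_k^2}\frac W{(n\eta)^2},\qquad\mathbb Ez_a\le\frac{240\,\tau_a^3s_l^3}{t_a^4}\le C\frac{2^{-k}}{p_k^6}\frac W{(n\eta)^2}.$$

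Both bounds are summable over their range of $k$, and the sets $R_l$ are disjoint. Hence

$$\mathcal Z\le C\|\kappa\|^2/(n\eta)^2.\tag{7}$$

**Comparison with a shifted prior.** Condition on the data and on $g$. The relative entropy of the law of $v^l+\xi_a$ with respect to $\gamma_a$ is

$$K_a=\frac1{2\tau_a}\sum_{j\in J_l}(2^l/m_j)^{1/3}v_j^2 .$$

Since $T_a/(2\tau_a)=4p_k/\Gamma$ and $(1-2^{-1/3})^{-1}\le5$,

$$\sum_aT_aK_a\le\frac4\Gamma\sum_jv_j^2\sum_{l:\,2^l\le\Gamma m_j}(2^l/m_j)^{1/3}\le20\,\Gamma^{-2/3}\|v\|^2\le2^{-7}\|v\|^2.\tag{8}$$

We apply Fact 1 conditionally and take expectations:

$$\mathbb ES_a(U_a)\ge\mathbb ES_a(v^l+\xi_a)-T_a\mathbb EK_a.\tag{9}$$

Put $h_a=h_a[U_a]$ and $h_a^*=h_a[v^l+\xi_a]$. The right-hand side of (9) is finite, because $\|h_a[u]\|\le\|u\|$. Also, $S_a(U_a)\le t_a+2\|g\|^2-\|h_a\|^2/8$. It follows that $\mathbb E\|h_a\|^2<\infty$.

**Removing the empirical measure.** Let $q=|w|+|v-\tilde v|+2\epsilon_0f$ and $\mathcal Q=\mathbb E\|q\|^2$. By (6),

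$$\mathcal Q\le3\|w\|^2+3\cdot2^{-16}\mathcal V+12\epsilon_0^2\|f\|^2.\tag{10}$$

For fixed $f$, both $h_a$ and $h_a^*$ are post-processings of $(g,(U_a)_a)$, and both are bounded by $t_a$. Fact 2 gives

$$\begin{aligned}\mathbb ES_a(U_a)&\le\mathbb E\big[\langle v,h_a\rangle+\langle q,|h_a|\rangle-\tfrac14\|h_a\|^2\big],\\ \mathbb ES_a(v^l+\xi_a)&\ge\mathbb E\big[\langle\tilde v,h_a^*\rangle-\langle q,|h_a^*|\rangle-\tfrac14\|h_a^*\|^2\big].\end{aligned}\tag{11}$$

**Gain of the shifted prior.** On $R_l$, where $\tilde v=v^l$, we have

$$\tilde v\,h_a^*\ge\tfrac12(h_a^*)^2-2z_a,\qquad(h_a^*)^2\ge t_a^2\,\mathbf 1_{\{|\tilde v|>3t_a/2\}}-4z_a.\tag{12}$$

For the first inequality, $h_a^*\ne0$ implies $\tilde vh_a^*\ge t_a^2-t_a|\xi_a|$, and $t_a|\xi_a|\le t_a^2/2+2z_a$. For the second, $|\tilde v|>3t_a/2$ and $h_a^*=0$ imply $|\xi_a|>t_a/2$, hence $4z_a\ge t_a^2$.

If $\tilde v(x)\ne0$, the largest height strictly below $2|\tilde v(x)|/3$ is at least $|\tilde v(x)|/3$. The squares of these heights thus sum to at least $\frac4{27}\tilde v(x)^2$. With (6) and (12), we get

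$$\sum_a\mathbb E\|h_a^*\|^2\ge\tfrac4{27}(1-2^{-8})^2\,\mathcal V-4\mathcal Z\ge\tfrac18\mathcal V-4\mathcal Z.\tag{13}$$

**Summation over the levels.** For a finite set $F\subset\mathbb Z^2$, put

$$H_F=\sum_{a\in F}h_a,\qquad M_F=\sum_{a\in F}\mathbb E\|h_a\|^2,\qquad M_F^*=\sum_{a\in F}\mathbb E\|h_a^*\|^2.$$

By (3) and Cauchy–Schwarz,

$$\sum_{a\in F}\mathbb E\langle q,|h_a|\rangle\le2\sqrt{\mathcal QM_F}\le\tfrac18M_F+8\mathcal Q,$$

and the same holds with stars. We sum (9) over $F$, and use (8), (11) and the first part of (12):

$$\mathbb E\langle v,H_F\rangle-\tfrac18M_F\ge\tfrac18M_F^*-16\mathcal Q-2\mathcal Z-2^{-7}\mathcal V.\tag{14}$$

Since $\mathbb E\langle v,H_F\rangle\le2\sqrt{\mathcal VM_F}$, this bounds $M_F$ uniformly in $F$. Thus $M=\sum_a\mathbb E\|h_a\|^2$ is finite. By (3), $H_F\to H$ in $L^2(\mathbb P\otimes\mu)$, and $\mathbb E\|H\|^2\le4M$. Letting $F\uparrow\mathbb Z^2$ in (14) and using (13),

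$$\mathbb E\big[\langle v,H\rangle-\tfrac1{32}\|H\|^2\big]\ge2^{-7}\mathcal V-16\mathcal Q-\tfrac52\mathcal Z.$$

Finally, $\Pi f-g^+=\Pi(v-H/16)$, so

$$\mathbb E\|\Pi f-g^+\|^2\le\mathcal V-\tfrac18\mathbb E\big[\langle v,H\rangle-\tfrac1{32}\|H\|^2\big]\le(1-2^{-10})\mathcal V+2\mathcal Q+\mathcal Z.$$

The lemma follows from (7), (10) and $6\cdot2^{-16}\le2^{-11}$. ∎

## Appendix C. Proof of Theorem 2

**Prior construction.** Write $\phi=(\phi_1,\dots,\phi_N)$, $G=(G_1,\dots,G_N)$ and $f_\theta=1+\theta\cdot\phi$. On $\mathbb R^N$, consider the norm

$$\|\theta\|_*=\max\{|\theta|/b_N,\ 8\|\theta\cdot\phi\|_\infty\},$$

with unit ball $K$. For $\theta\in K$, we have $f_\theta\in\Theta(b)$ and $f_\theta\ge7/8$. Put

$$w=\mathbb E\|G\|_*\le\sqrt N\,(b_N^{-1}+8\omega_N).$$

Every $y$ in the dual unit ball satisfies $w\ge\mathbb E|y\cdot G|=\sqrt{2/\pi}\,|y|$. The norm $\|\cdot\|_*$ is therefore $\sqrt{\pi/2}\,w$-Lipschitz.

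Let $\varphi$ be the density of $G/(2w)$, and let $\chi(\theta)=(1-\|\theta\|_*)_+\sqrt{\varphi(\theta)}$. Jensen's inequality gives $\int\chi^2\ge1/4$. The product rule gives

$$\Big(\int|\nabla\chi|^2\Big)^{1/2}\le(\sqrt{\pi/2}+\sqrt N)\,w\le\tfrac52\sqrt N\,w.$$

The prior density $\lambda=\chi^2/\int\chi^2$ is thus Lipschitz, is supported in $K$, and satisfies $\int_{\{\lambda>0\}}|\nabla\lambda|^2/\lambda\le100Nw^2$.

**Integration by parts.** Given an estimator, let $\hat\theta$ be the Euclidean projection on $K$ of its coefficients along $\phi$. This preserves privacy, and $|\hat\theta-\theta|\le\|\hat f-f_\theta\|$ for $\theta\in K$. Put

$$R_\theta^2=\mathbb E_\theta|\hat\theta-\theta|^2,\qquad R^2=\int R_\theta^2\,\lambda.$$

The map $m(\theta)=\mathbb E_\theta\hat\theta$ is polynomial. From $\int\operatorname{div}\big((m-\theta)\lambda\big)=0$ and Cauchy–Schwarz,

$$N\le\int(\operatorname{div}m)\,\lambda+10NR\,(b_N^{-1}+8\omega_N).\tag{15}$$

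Differentiating the likelihood and using $\int\phi\,d\mu=0$, we find

$$\operatorname{div}m(\theta)=\sum_{i=1}^n\mathbb E_\theta Y_i,\qquad Y_i=\frac{(\hat\theta-\theta)\cdot\phi(X_i)}{f_\theta(X_i)},\qquad|Y_i|\le\frac27.$$

**The sampling term.** The vectors $\phi(X_i)/f_\theta(X_i)$ are independent and centered, with mean squared norm at most $8N/7$. Hence $\operatorname{div}m\le2\sqrt{nN}R_\theta$, and (15) gives

$$R^2\ge c\min\{b_N^2,\omega_N^{-2},N/n\}.\tag{16}$$

This proves the theorem when $\alpha>1$. Indeed, either $N\le n$ and $\nu_N\le2N/n$, or $N>n$ and $\omega_N^{-2}\le2N/n$.

**The privacy term.** Let $\alpha\le1$. Define $Y_i'$ like $Y_i$, still evaluated at $X_i$, but with $\hat\theta$ computed after replacing $X_i$ by an independent copy. Then $\mathbb EY_i'=0$ and $\mathbb E(Y_i')^2\le\frac87R_\theta^2$.

Under $(\epsilon,\delta)$-DP, for $x>0$,

$$\mathbb P(Y_i>x)\le e^\epsilon\mathbb P(Y_i'>x)+\delta,\qquad\mathbb P(Y_i<-x)\ge e^{-\epsilon}\mathbb P(Y_i'<-x)-\delta.$$

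Integrating over $x\in(0,2/7)$ gives $\mathbb EY_i\le(e^\epsilon-1)\mathbb E|Y_i'|+4\delta/7$.

Under $\rho$-zCDP, the $\chi^2$ divergence of the law of $Y_i$ from that of $Y_i'$ is at most $e^{2\rho}-1$, by the Rényi bound of order 2 and convexity. Hence $\mathbb EY_i\le\big((e^{2\rho}-1)\,\mathbb E(Y_i')^2\big)^{1/2}$.

In all cases, $\operatorname{div}m\le3n\alpha R_\theta+4/7$. Then (15) yields

$$\tfrac37\le R\,\big(3n\alpha/N+10b_N^{-1}+80\omega_N\big).$$

Together with (16), this proves the theorem, since the maximal risk is at least $R^2$. ∎

## Appendix D. Proof of Corollary 1

Each class is an ellipsoid in a system of real Fourier functions, which we order by decreasing semi-axis. In particular, $\kappa_N\le2N$.

We count the semi-axes larger than $1/T$, for large $T$.

- In case 1, the frequencies lie between two boxes with sides of order $T^{1/\beta_i}$. The count is of order $T^{1/s}$.
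- In case 2, they form a hyperbolic cross. The count is of order $T^{1/s}(\log T)^{d-1}$.
- In case 3, the count is of order $\sum_{k\ge1}\lfloor(Tk^{-\beta})^{1/s}\rfloor\asymp T^{1/s}$, because $\beta>s$.

Thus $b_N\asymp(\ell(N+1)/N)^s$ in every case.

In case 3, $b_N\omega_N\le b_N\sqrt{2N}$ is bounded because $s\ge1/2$. In cases 1 and 2, the elements of $V_N$ are trigonometric polynomials whose degree is polynomial in $N$. By Bernstein's inequality, their sup norm is at most twice their maximum over a grid of polynomial size. The Gaussian maximal inequality then gives $\omega_N=O(\sqrt{\log(N+1)})$.

Condition (4) therefore holds, and Theorem 3 gives

$$\mathcal R\asymp\sup_N\min\{b_N^2,N/n\}+\sup_N\min\{b_N^2,N^2/(n\alpha)^2\}.$$

The terms balance at $N\asymp(n\,\ell(n)^{2s})^{1/(2s+1)}$ and at $N\asymp(n\alpha\,\ell(n\alpha)^s)^{1/(s+1)}$ respectively, which gives the stated rate. ∎

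## Appendix E. Proof of Theorem 4

**Construction.** Let $m=\lfloor n/2\rfloor$ and $K=\lfloor\log_2m\rfloor$. Let $P_m$ be the empirical measure of the first $m$ observations. For $0\le k\le K$, define

$$\tilde f_k=\sum_{j=0}^{2^k}(P_m\phi_j)\phi_j,\qquad a_k=\sqrt{A2^k},\qquad r_k=\frac{8a_k}{\sqrt m}+\frac{a_k2^{k/2}}{m\epsilon},$$

$$D_k=\max_{k\le l\le K}\frac m{2a_l}\big(\|\tilde f_l-\tilde f_k\|-r_l\big)_+.$$

Note that $r_k\le r_{k+1}\le2r_k$ and $D_K=0$. Draw $\hat k$ with probabilities proportional to $8^{-k}e^{-\epsilon D_k/2}$. Then apply Theorem 1 to $V_{2^{\hat k}}$, using the other $n-m$ observations.

Each $D_k$ has sensitivity at most 1. The two stages are therefore $\epsilon$-DP. They read disjoint parts of the data, so the whole estimator is $\epsilon$-DP.

Put $B_k=\|f-\Pi_{2^k}f\|$. Since $\|f\|\ge1$ and $\|\kappa_N\|^2\le\|\kappa_N\|_\infty\int\kappa_N\le AN^2$, Theorem 1 gives

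$$\mathbb E\|\hat f-f\|^2\le C\|f\|^2\,\mathbb E\big[B_{\hat k}^2+r_{\hat k}^2\big].\tag{17}$$

**Sampling fluctuations.** Let $Z_k=\|\tilde f_k-\Pi_{2^k}f\|$ and $\Xi=\max_k(Z_k-r_k/2)_+$. The variable $Z_k$ is the supremum of $P_mu-\langle f,u\rangle$ over unit vectors $u\in\operatorname{span}(\phi_1,\dots,\phi_{2^k})$. These satisfy $|u|\le a_k$ and $\int u^2f\le a_k\|f\|$. Also, $\mathbb EZ_k\le a_k/\sqrt m$. By Fact 3,

$$\mathbb P\big(Z_k>2a_k/\sqrt m+y\big)\le e^{-cmy^2/(a_k\|f\|)}+e^{-cmy/a_k}.$$

Since $r_k/2\ge4a_k/\sqrt m$, we integrate this bound against $2y\,dy$ over $y\ge2a_k/\sqrt m$ to obtain

$$\mathbb E\,\Xi^2\le C\sum_{k=0}^K\Big(\frac{a_k\|f\|}me^{-ca_k/\|f\|}+\frac{a_k^2}{m^2}\Big)\le C\,\frac{\|f\|^2+A}m.\tag{18}$$

The last step uses the geometric growth of $a_k$ and $2^K\le m$.

**A reference index.** Condition on the first $m$ observations. Let $o$ be the smallest $k$ with $B_k+\Xi\le r_k/2$, or $o=K$ if there is none. Then $D_o=0$. This is clear if $o=K$. Otherwise, for $l\ge o$,

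$$\|\tilde f_l-\tilde f_o\|\le B_o+Z_l\le B_o+\Xi+r_l/2\le r_l.$$

For $k<o$, we have $B_o\le B_k$ and $r_o\le2r_{o-1}\le4(B_k+\Xi)$. For $k>o$, we have $B_o\le r_o\le r_k$. Hence

$$B_o^2+r_o^2\le C\min_k(B_k^2+r_k^2)+C\,\Xi^2.\tag{19}$$

**The selected index.** Since $D_o=0$, the conditional probability that $\hat k=k$ is at most $8^{o-k}e^{-\epsilon D_k/2}$. As $r_k^2\le4^{k-o}r_o^2$ for $k\ge o$, these indices contribute at most $B_o^2+2r_o^2$ to the conditional mean of $B_{\hat k}^2+r_{\hat k}^2$.

For $k<o$, we have $r_k\le r_o$ and

$$B_k\le B_o+Z_o+\|\tilde f_o-\tilde f_k\|\le B_o+\Xi+\tfrac32r_o+2a_oD_k/m.$$

The conditional probability that $\epsilon D_{\hat k}/2>x$ is at most $2\cdot8^oe^{-x}$. The conditional mean of $(a_oD_{\hat k}/m)^2$ is thus at most $Ca_o^2(o+1)^2/(m\epsilon)^2\le Cr_o^2$.

Combining these bounds with (17), (18) and (19),

$$\mathbb E\|\hat f-f\|^2\le C\|f\|^2\Big(\min_k(B_k^2+r_k^2)+\frac{\|f\|^2+A}m\Big).$$

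Finally, $r_k^2\le CA\nu_{2^k}$ with $\alpha=\epsilon$. For $N\le2^K$, we take $k=\lceil\log_2N\rceil$. For $N>2^K$, we have $\nu_N\ge1/6$, and we take $k=0$ and use $B_0\le\|f\|$. In both cases the right-hand side is at most $CA\|f\|^4(\|f-\Pi_Nf\|^2+\nu_N)$. ∎

## Appendix F. Proof of Theorem 5

Let $R^2$ be the maximal risk, which we may assume finite. Fix $N\ge1$. Put $\phi(x)=(\sqrt2\cos2\pi x_i)_{i\le N}$ and $b=\min(L,1/2)N^{-s}$. Since $s\ge1/2$, the function $1+\theta\cdot\phi$ is a density of the class whenever $|\theta|\le b$.

We keep only the $N$ coefficients of the estimator along $\phi$, and view $\Psi$ and $Z$ as $\mathbb R^N$-valued. Under $f=1$, the estimator is a square-integrable sum of independent terms, so each term is square-integrable. Moving $\mathbb EZ$ into $\Psi$, we may assume that $Z$ is centered. Then $\mathbb E|Z|^2\le R^2$.

Suppose that $R<b/2$.

**A small bias forces a large width.** Let $M=\int\Psi\phi^\top d\mu$. The bias at $\theta$ is $\int\Psi\,d\mu+(M-I)\theta$, and its norm is at most $R$. Comparing $\theta$ with $-\theta$ gives $\|M-I\|_{\mathrm{op}}\le R/b<1/2$.

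Let $P$ project on the eigenvectors of $\operatorname{Cov}(Z)$ with eigenvalue at most $2R^2/N$. Its rank is at least $N/2$. With $\mathcal T=P\Psi(\mathcal X)$,

$$\frac N4\le\operatorname{tr}(PM)=\int P\Psi(x)\cdot\phi(x)\,d\mu(x)\le\int\sup_{y\in\mathcal T}y\cdot\phi(x)\,d\mu(x).\tag{20}$$

**A small noise forces a small entropy.** By privacy, for all $y,y'\in\mathcal T$, the laws of $PZ$ and $PZ+(y-y')/n$ have likelihood ratio in $[e^{-\epsilon},e^\epsilon]$. Comparing their means along a unit vector $u$,

$$|u\cdot(y-y')|/n\le2\epsilon\,\mathbb E|u\cdot PZ|\le2\epsilon R\sqrt{2/N}.$$

So $\mathcal T$ has diameter at most $D=3n\epsilon R/\sqrt N$. In particular $R>0$, by (20).

Let $y_1,\dots,y_p\in\mathcal T$ be at mutual distances greater than $x$, and let $k=\lceil4nR/x\rceil$. The balls of radius $2R$ centered at $k(y_i-y_1)/n$ are disjoint. Chebyshev's inequality and $k$ applications of the ratio bound show that each contains $PZ$ with probability at least $\frac34e^{-k\epsilon}$. Hence

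$$\log\mathcal P(x)\le4n\epsilon R/x+2.$$

**Conclusion.** Under $\mu$, the coordinates of $\phi$ are independent, centered and bounded by $\sqrt2$. Fact 4 and (20) give

$$\frac N4\le C\big(\sqrt{n\epsilon RD}+D\big)\le C\,n\epsilon R\,N^{-1/4}.$$

We have shown that $R\ge\min\{b/2,\ cN^{5/4}/(n\epsilon)\}$ for every $N$. The choice $N=\lceil(n\epsilon)^{1/(s+5/4)}\rceil$ proves the theorem. ∎
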